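# THE SMOOTHNESS THRESHOLD FOR BREGMAN EXTRAGRADIENT METHODS WITH CONSTANT STEP IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an infinite-dimensional $L_p$ space with $2<p<\infty$. We ask whether a constant-step extragradient method for variational inequality and fixed point problems can be made to converge by fitting the Bregman function and the step to the operator, independently of the feasible set. We prove that this is possible for every monotone Lipschitz operator of Hölder class $C^s$, with globally bounded derivatives, if and only if $p<4$ and $s>p-1$. In this range, we construct a Bregman function that satisfies the required three-point inequality. Two operators built from the Hilbert transform show that the range cannot be enlarged. The first has the critical smoothness $C^{p-1}$ for $2<p\le 4$, and the second is of class $C^\infty$ for $p\ge4$.

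**Keywords.** Bregman distance; Extragradient method; Hilbert transform; Relative Lipschitz condition; Variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$ be monotone. The variational inequality problem asks for $x\in C$ such that
$$\langle y-x,Ax\rangle\ge0,\quad\forall\,y\in C. \tag{1.1}$$
Its solution set is denoted by $VI(C,A)$.

For Lipschitz operators in Hilbert spaces, (1.1) can be solved with a constant step by the extragradient method [1] or its subgradient variant [2]. These methods extend to spaces that carry a strongly convex distance-generating function, such as $L_p$ with $1<p\le2$; see [3, 4]. To reach $L_p$ with $p>2$, Adamu et al. [5] studied the scheme
$$\begin{cases}u,x_1\in E;\\ y_n=P_C(\nabla h(x_n)-\zeta Ax_n);\\ \rho_n=P_C(\nabla h(x_n)-\zeta Ay_n);\\ \nabla h(z_n)=\vartheta_n\nabla h(u)+(1-\vartheta_n)\nabla h(\rho_n);\\ \nabla h(x_{n+1})=\beta\nabla h(x_n)+(1-\beta)\nabla h(Sz_n),\end{cases}\tag{1.2}$$
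with $h=\|\cdot\|^p/p$ and $\beta=\zeta$. Here $P_C\xi$ minimizes $h-\langle\cdot,\xi\rangle$ over $C$, and $S$ is relatively nonexpansive, with fixed point set $F(S)$. (The sets $C_n$ defined in [5] coincide with $C$.) Their Theorem 3.1 asserts strong convergence to a point of $\Omega:=F(S)\cap VI(C,A)$ for Lipschitz $A$ and small $\zeta$.

**Remark 1.1.** For $p>2$, that proof uses the inequality $ab\le(a^p+b^p)/2$, which fails for small $a=b>0$. The assertion fails too. Let $e\in L_p$ be a unit vector with norming functional $e^*$. Take $Ax=\langle x,e^*\rangle e^*$, $C=E$, $S=I$, $u=0$, $x_1=e$, $0<\zeta<1$, and $\vartheta_n\to0$. Then $\nabla h(x_n)=\xi_ne^*$, where
$$\xi_{n+1}=\zeta\xi_n+(1-\zeta)(1-\vartheta_n)T(\xi_n),\qquad T(\xi)=\xi-\zeta\sigma(\xi-\zeta\sigma(\xi)),$$
and $\sigma(\xi)=\operatorname{sign}(\xi)|\xi|^{1/(p-1)}$. One has $T(\xi)>0$ for $\xi>0$, and $T(\xi)/\xi\to\infty$ as $\xi\downarrow0$. Hence $\{x_n\}$ does not tend to $0$, the only solution on the line $\mathbb Re$.

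This example excludes only one function $h$. In the numerical test of [5], the operator is a multiple of the duality map used by the algorithm, so the geometry matches the operator. This suggests a repair, familiar from convex minimization [6, 7]: choose $h$ according to $A$. The proof then needs the inequality
$$\langle z-y,Ax-Ay\rangle\le D_h(y,x)+D_h(z,y),\quad\forall\,x,y,z\in E,\tag{1.3}$$
where $D_h$ is the Bregman distance. This is the relative Lipschitz condition of Cohen et al. [8] and Stonyakin et al. [9]. After scaling $h$, it holds when $A$ is Lipschitz and $h$ is strongly convex. It also holds when $A=\nabla f$ and both $f$ and $h-f$ are convex [8]. Vyas and Bullins [10] give examples in which it fails for a prescribed reference geometry. Our question is whether *some* $h$ satisfies it.

**Remark 1.2.** The closest earlier results concern differences of convex functions. If $A=\nabla f$, then (1.3) with $z=x$ says that $h-f$ is convex. Every continuous quadratic form on $L_p$, $p\ge2$, is a difference of nonnegative ones (Kalton et al. [11]), whereas Zelený [12] found a $C^{1,1}$ function on $\ell_p$, $p>2$, that is not a difference of continuous convex functions. Its gradient is not monotone. Indeed, no monotone gradient can be a counterexample to (1.3), since one may include its potential in $h$.

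We determine exactly how far the repair goes in the scale of Hölder classes. If $2<p<4$ and $s>p-1$, every operator of class $C^s$ on $L_p$ satisfies (1.3) for a suitable $h$ (Theorem 3.1). For monotone operators, (1.2) then converges strongly (Theorem 3.2). For every other pair with $p>2$ and $s\ge1$, each infinite-dimensional $L_p$ space carries a monotone operator of class $C^s$ such that every choice of $h$ and $\zeta$ fails on some segment or disc $C$ (Theorem 4.1). The failure occurs already for the plain extragradient method, where $S=I$ and $\beta=\vartheta_n=0$. In particular, no degree of smoothness suffices in $L_5([-1,1])$, the test space of [5].

The positive result is a nonlinear counterpart of Maurey's factorization theorem [13]. Its proof borrows ideas from approximation by differences of convex functions [14] and from Asplund averaging [15]. Coupling a square with a variable weight, as we do, also occurs in Sherman's regularizer [16]. The negative results use a martingale test for convex functions, as in [11], and the logarithmic growth of triangular truncations of the Hilbert transform, which goes back to Kwapień and Pełczyński [17].

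## 2. Preliminaries

Throughout, $E=L_p(\mu)$ is real, $2<p<\infty$, and $r=p/(p-2)$. We write $L_r^+$ for the positive cone of $L_r(\mu)$.

**Definition 2.1.** A *kernel* is a continuous, convex, Gâteaux differentiable function $h:E\to\mathbb R$ whose gradient is a homeomorphism of $E$ onto $E^*$. Its Bregman distance is
$$D_h(y,x)=h(y)-h(x)-\langle y-x,\nabla h(x)\rangle.$$
For $h=\|\cdot\|^p$, we write $\phi_p$ instead of $D_h$.

A kernel is strictly convex, and $h-\langle\cdot,\xi\rangle$ is coercive because $h^*$ is finite everywhere. Thus $y=P_C\xi$ is well defined. It is the point of $C$ characterized by
$$\langle v-y,\nabla h(y)-\xi\rangle\ge0,\quad\forall\,v\in C.\tag{2.1}$$

**Definition 2.2.** A map $S:E\to E$ is *$h$-relatively nonexpansive* if $F(S)\neq\emptyset$, if $D_h(\tau,Sx)\le D_h(\tau,x)$ for all $\tau\in F(S)$ and $x\in E$, and if $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to0$ imply $x\in F(S)$.

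**Definition 2.3.** Let $s=k+\theta\ge1$, where $k\geq 0$ is an integer and $0<\theta\le1$. An operator $A$ is *of class $C^s$* if its Fréchet derivatives of orders $1,\dots,k$ exist and are bounded on the whole space, and $A^{(k)}$ is globally $\theta$-Hölder. It is of class $C^\infty$ if it is of class $C^s$ for all $s$.

With this convention, $s=1$ means Lipschitz continuity, and the classes decrease as $s$ grows. We identify $A'(x)$ with the bilinear form $A'(x)[u,v]=\langle v,A'(x)u\rangle$.

**Lemma 2.1** (Xu [18]; see [5, Lemma 3.3])**.** *There is $d_p>0$ such that $\phi_p(y,x)\ge d_p\|y-x\|^p$ for all $x,y\in E$.*

A weight $w\in L_r^+$ is said to *dominate* a bilinear form $b$ if $|b[u,v]|\le\int w(u^2+v^2)$ for all $u,v\in E$.

**Lemma 2.2** (Maurey [13])**.** *Every bounded bilinear form $b$ on $E$ is dominated by a weight with $\|w\|_r\le2\|b\|$.*

*Proof.* The lattice form of Grothendieck's inequality [19, Theorem 1.f.14] states that $\|(\sum|Tu_i|^2)^{1/2}\|\le K_G\|T\|\,\|(\sum u_i^2)^{1/2}\|$ for bounded linear maps $T$ between Banach lattices, with $K_G<2$. Hence $\sum|b[u_i,v_i]|\le2\|b\|\,\|\sum(u_i^2+v_i^2)\|_{p/2}$. Therefore
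$$N(f)=\inf\Big\{2\|b\|\,\Big\|f+\sum(u_i^2+v_i^2)\Big\|_{p/2}-\sum|b[u_i,v_i]|\Big\},$$
with the infimum over finite families, is sublinear on $L_{p/2}$ and satisfies $|N(f)|\le2\|b\|\|f\|_{p/2}$. The Hahn–Banach theorem gives a linear minorant $w\in L_r$. Testing it on $-u^2-v^2$ shows that $w$ is nonnegative and dominates $b$. □

**Lemma 2.3** (cf. [3, 8])**.** *Let $A$ be monotone on $C$ and satisfy (1.3) for a kernel $h$. Let $\zeta>0$, $y=P_C(\nabla h(x)-\zeta Ax)$, and $\rho=P_C(\nabla h(x)-\zeta Ay)$. Then, for $\tau\in VI(C,A)$,*
$$D_h(\tau,\rho)\le D_h(\tau,x)-(1-\zeta)\big(D_h(y,x)+D_h(\rho,y)\big).$$

*Proof.* By (2.1),
$$\begin{aligned}\zeta\langle\rho-\tau,Ay\rangle&\le D_h(\tau,x)-D_h(\tau,\rho)-D_h(\rho,x),\\ \zeta\langle y-\rho,Ax\rangle&\le D_h(\rho,x)-D_h(\rho,y)-D_h(y,x).\end{aligned}$$
The left sides add up to $\zeta\langle y-\tau,Ay\rangle-\zeta\langle\rho-y,Ax-Ay\rangle$. The first term is nonnegative, and (1.3) bounds the second. □

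We write $\Delta_v^2F(x)=F(x+v)+F(x-v)-2F(x)$. The next fact is classical.

**Lemma 2.4.** *Let $1<\alpha\le2$, and let $F$ be a map between Banach spaces with $\|F(x)\|\le\eta$ and $\|\Delta_v^2F(x)\|\le\eta\|v\|^\alpha$ for all $x,v$. Then $F$ is Fréchet differentiable, and both $\sup\|F'\|$ and the $(\alpha-1)$-Hölder constant of $F'$ are at most $c_\alpha\eta$.*

*Proof.* Consecutive terms of the sequence $2^k(F(x+2^{-k}v)-F(x))$ differ by at most $\eta2^{-k(\alpha-1)}\|v\|^\alpha$. Its limit $T_xv$ therefore satisfies $\|F(x+v)-F(x)-T_xv\|\le c_\alpha\eta\|v\|^\alpha$. The map $T_x$ fixes $0$, preserves midpoints, and is bounded by $(2+c_\alpha)\eta$ on the unit ball. So it is linear and equals $F'(x)$. Comparing the expansions at $x$ and $y$ for $\|v\|=\|x-y\|$ gives the Hölder bound, after enlarging $c_\alpha$. □

## 3. Main Results

In this section, $2<p<4$, so that $r>2$. The operator $A:E\to E^*$ is of class $C^s$ with $s>p-1$. Put $\alpha=\min\{s-1,2\}>p-2$ and $\nu=\min\{\alpha,1\}$. For $c\in E$, define an affine map $T_c$ by
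$$T_c(x)=A'(c)\ \text{ if }\alpha\le1,\qquad T_c(x)=A'(c)+A''(c)(x-c)\ \text{ if }\alpha>1.$$
There is $L>0$ such that, for all $x,c\in E$,
$$\|A'(x)\|\le L,\quad\|A'(x)-A'(c)\|\le L\|x-c\|^\nu,\quad\|A'(x)-T_c(x)\|\le L\|x-c\|^\alpha.\tag{3.1}$$

Lemma 2.2 gives a weight for each $A'(x)$ separately. We must realize these weights as the curvature of a single convex function. To measure how far $w\in L_r^+$ is from dominating $b$, set
$$e(b,w)=\min\{\|w'\|_r:\ w'\in L_r^+,\ w+w'\text{ dominates }b\}.$$
The minimum exists by reflexivity. The function $e$ is jointly convex, and Lemma 2.2 gives
$$0\le e(b,w)\le2\|b\|,\qquad|e(b,w)-e(b_1,w_1)|\le2\|b-b_1\|+\|w-w_1\|_r.\tag{3.2}$$

The first lemma says that curvature $v$ can be added to $\|x\|^p$ at a cost of order $\|v\|_r^r$.

**Lemma 3.1.** *There is a continuous convex function $\Gamma:E\times L_r^+\to[0,\infty)$ such that*

(i) $\|x\|^p\le\Gamma(x,v)\le\|x\|^p+6\|v\|_r^r$;

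(ii) $\Gamma(x+u,v+v')+\Gamma(x-u,v-v')-2\Gamma(x,v)\ge\int vu^2+2\|v'\|_r^r$ *whenever* $v\pm v'\in L_r^+$;

(iii) $\Delta_u^2\Gamma(\cdot,v)(x)\le12\big((\|x\|+\|u\|)^{p-2}+\|v\|_r\big)\|u\|^2$.

*Proof.* For $t\in\mathbb R$ and $w\ge0$, let
$$\gamma(t,w)=\begin{cases}|t|^p,&|t|^{p-2}\ge w,\\ \frac p2wt^2-\frac{p-2}2w^r,&|t|^{p-2}\le w,\end{cases}$$
and put $\Gamma(x,v)=\int(\gamma(x,v)+6v^r)$. The two formulas agree to first order on their common boundary, so $\gamma$ is continuously differentiable. Young's inequality gives $\gamma\le|t|^p$. Also $\gamma\ge|t|^p-w^r$, since $wt^2\ge|t|^p$ in the second region. This proves (i).

Consider the second derivative of $\gamma+5w^r$ in a direction $(a,b)$. In the first region, it is at least $p(p-1)|t|^{p-2}a^2\ge wa^2$. In the second region, $t^2\le w^{r-1}$, and the derivative is at least
$$pwa^2+2pt\,ab+2pw^{r-2}b^2\ge\tfrac p2wa^2\ge wa^2.$$
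Here we used $(5-\frac{p-2}2)r(r-1)>8>2p$. A segment splits into finitely many pieces, each contained in one region. Integrating along $(t,w)+\tau(a,b)$, $|\tau|\le1$, against $1-|\tau|$ shows that the second difference of $\gamma+5w^r$ is at least $wa^2$. For the remaining term, $(w+b)^r+(w-b)^r-2w^r\ge2|b|^r$ because $r\ge2$. This proves (ii) and convexity.

Finally, $\partial_t^2\gamma\le12(|t|^{p-2}+w)$ in both regions, and Hölder's inequality gives (iii). □

The function $e(A'(x),w)$ need not be convex in $x$. The second lemma convexifies it at a given scale.

**Lemma 3.2.** *There is $K=K(p,\alpha,L)$ with the following property. For each $\delta\in(0,1]$, there are $\varepsilon\in(0,1]$ and a continuous convex function $\Psi:E\times L_r^+\to[0,\infty)$ such that*
$$\big|\Psi(x,w)-(1+\varepsilon)\|x\|^p-\delta^{p-\alpha}e(A'(x),w)\big|\le K\delta^p.\tag{3.3}$$
*Moreover, for each $R>0$ there is $K_{R,\delta}$ such that $\Delta_u^2\Psi(\cdot,w)(x)\le K_{R,\delta}\|u\|^2$ for $\|x\|\le R$, $\|u\|\le1$, and all $w$.*

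*Proof.* Define
$$\Phi(x,w)=\sup_{c\in E}\big\{\|x\|^p-\phi_p(x,c)+\delta^{p-\alpha}e(T_c(x),w)\big\}.$$
Both $\|x\|^p-\phi_p(x,c)$ and $T_c(x)$ are affine in $x$, so $\Phi$ is jointly convex. Let $K$ bound $2Lt^\alpha-d_pt^p$ and $2Lt^\nu-d_pt^p$ from above on $[0,\infty)$. The choice $c=x$, Lemma 2.1, (3.1), and (3.2) give
$$0\le\Phi(x,w)-\|x\|^p-\delta^{p-\alpha}e(A'(x),w)\le K\delta^p.\tag{3.4}$$
To obtain smoothness, put $\eta=\delta^{\alpha/\nu}\le\delta$, $\varepsilon=(\eta/\delta)^{p/(p-1)}$, and
$$\Psi(x,w)=\inf_{z\in E}\Big\{\Phi(z,w)+\varepsilon\Big\|x-\frac{z-x}\varepsilon\Big\|^p\Big\}.\tag{3.5}$$
This function is nonnegative, jointly convex, locally bounded, and $1$-Lipschitz in $w$. Hence it is continuous. Taking $z=x$ gives the upper bound in (3.3).

Write $t=\|z-x\|/\eta$. When both powers below are expanded at $x$, their linear terms cancel, and Lemma 2.1 yields
$$\|z\|^p+\varepsilon\Big\|x-\frac{z-x}\varepsilon\Big\|^p\ge(1+\varepsilon)\|x\|^p+d_p\delta^pt^p.$$
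Also $e(A'(z),w)\ge e(A'(x),w)-2L\delta^\alpha t^\nu$. So the expression minimized in (3.5) is at least
$$(1+\varepsilon)\|x\|^p+\delta^{p-\alpha}e(A'(x),w)+\delta^p(d_pt^p-2Lt^\nu).$$
This gives the lower bound in (3.3). It also shows that the infimum can be restricted to $\|z-x\|\le K'$, with $K'$ independent of $x$ and $w$. Use the same almost minimizing $z$ at $x+u$ and $x-u$. The last assertion then follows from the bound on second differences of $\|\cdot\|^p$, which is Lemma 3.1(iii) with $v=0$. □

We can now prove the geometric inequality. Monotonicity is not needed for it.

**Theorem 3.1.** *Let $2<p<4$, and let $A:E\to E^*$ be of class $C^s$ with $s>p-1$. Then (1.3) holds for a kernel $h$ such that $D_h(y,x)\ge\|y-x\|^p$ for all $x,y$, and $\nabla h$ is uniformly continuous on bounded sets.*

*Proof.* The proof has four steps.

**Step 1.** We construct a smooth convex function $h_0$.

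For $j\ge0$, put
$$\delta_j=2^{-j},\qquad M=\max\{2L,6+4K\},\qquad\lambda_j=4M\delta_j^{\alpha-p+2}.$$
Then $\Lambda=\sum_j\lambda_j$ is finite, because $\alpha>p-2$. Let $\Psi_j$ and $\varepsilon_j$ be given by Lemma 3.2 for $\delta=\delta_j$. Let $V$ be the set of sequences $\mathbf v=(v_j)_{j\ge0}$ in the unit ball of $L_r^+$. It is convex, and compact in the product of the weak topologies. Set $W_j=\sum_{i\le j}\lambda_iv_i$ and
$$G(x,\mathbf v)=\sum_{j\ge0}\lambda_j\big[\Gamma(x,v_j)+\Psi_j(x,W_j)\big],\qquad h_0(x)=\min_{\mathbf v\in V}G(x,\mathbf v).$$
Each bracket is jointly convex, is weakly lower semicontinuous in $\mathbf v$, and lies between $0$ and $3\|x\|^p+6+2L+K$. Thus the minimum is attained, and $h_0$ is convex and bounded on bounded sets.

By convexity and this bound, the brackets are Lipschitz in $x$ on each ball, uniformly in $j$ and $\mathbf v$. Use a minimizer for $x$ as a competitor at $x\pm u$. For $\|x\|\le R$ and $\|u\|\le1$, Lemmas 3.1 and 3.2 give
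$$0\le\Delta_u^2h_0(x)\le\sum_j\lambda_j\min\{c_R\|u\|,\ c_{R,j}\|u\|^2\}.$$
The right side is $o(\|u\|)$ by dominated convergence. Hence $h_0$ is uniformly smooth on bounded sets. In particular, it is Fréchet differentiable, and its gradient is uniformly continuous on bounded sets.

**Step 2.** Fix a minimizer $\mathbf v(x)$ for each $x$. We show that $w_x=\sum_j\lambda_jv_j(x)$ dominates $A'(x)$.

Let $e_j=e(A'(x),W_j)$ for this minimizer, with $W_{-1}=0$. We prove by induction that
$$e_j\le M\delta_j^\alpha,\quad j\ge0.\tag{3.6}$$
The bound $e_{-1}\le2L$ when $j=0$, and the induction hypothesis when $j\ge1$, give
$$e_{j-1}\le4M\delta_j^\alpha=\lambda_j\delta_j^{p-2}.$$
So there is $v'\in L_r^+$ with $\|v'\|_r^r\le\delta_j^p\le1$ such that $W_{j-1}+\lambda_jv'$ dominates $A'(x)$.

Compare the minimizer with $(v_0,\dots,v_{j-1},v',0,0,\dots)$. The brackets with $i<j$ are unchanged. For $i\ge j$, subtract $(2+\varepsilon_i)\|x\|^p$ from the $i$th bracket. For the minimizer, the result is at least $\delta_i^{p-\alpha}e_i-K\delta_i^p$. For the competitor, it is at most $(6+K)\delta_j^p$ if $i=j$, and at most $K\delta_i^p$ if $i>j$. Therefore
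$$\lambda_j\delta_j^{p-\alpha}e_j\le6\lambda_j\delta_j^p+2K\sum_{i\ge j}\lambda_i\delta_i^p\le(6+4K)\lambda_j\delta_j^p.$$
This proves (3.6). Since $W_j\to w_x$ in $L_r$, (3.2) gives $e(A'(x),w_x)=0$.

**Step 3.** We bound $D_{h_0}$ from below.

Convexity gives $D_{h_0}(y,x)\ge h_0(x)+h_0(y)-2h_0(\frac{x+y}2)$. At the midpoint, use the competitor $\frac12(\mathbf v(x)+\mathbf v(y))$. By Lemma 3.1(ii), the convexity of $\Psi_j$, and Jensen's inequality,
$$\begin{aligned}D_{h_0}(y,x)&\ge\sum_j\lambda_j\Big[\frac18\int(v_j(x)+v_j(y))(x-y)^2+2^{1-r}\|v_j(x)-v_j(y)\|_r^r\Big]\\&\ge\frac18\int(w_x+w_y)(x-y)^2+(2\Lambda)^{1-r}\|w_x-w_y\|_r^r.\end{aligned}\tag{3.7}$$

**Step 4.** We prove (1.3).

Put $u=x-y$ and $v=z-y$. The trapezoidal rule is exact for the affine map $T_y$. Hence (3.1) gives
$$\Big\|\int_0^1A'(y+tu)\,dt-\frac{A'(x)+A'(y)}2\Big\|\le2L\min\{1,\|u\|^\alpha\}\le2L\|u\|^{p-2}.$$
By Step 2 and the inequalities of Hölder and Young,
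$$\begin{aligned}\langle v,Ax-Ay\rangle&\le\frac12\int(w_x+w_y)(u^2+v^2)+2L\|u\|^{p-1}\|v\|\\&\le\frac12\int(w_x+w_y)u^2+\|w_x-w_y\|_r^r+\int w_yv^2+(2L+1)(\|u\|^p+\|v\|^p).\end{aligned}$$
Apply (3.7) to the pairs $(y,x)$ and $(z,y)$, and apply Lemma 2.1. We obtain (1.3) for
$$h=\max\{8,(2\Lambda)^{r-1}\}\,h_0+(2L+1)d_p^{-1}\|\cdot\|^p.$$
Moreover, $D_h(y,x)\ge\|y-x\|^p$. Thus $\nabla h$ is onto by coercivity and reflexivity, and $\|\nabla h(x)-\nabla h(y)\|\ge2\|x-y\|^{p-1}$. Together with Step 1, this shows that $h$ is a kernel with the stated properties. □

With this kernel, the argument for anchored methods goes through along the lines of [5].

**Theorem 3.2.** *Let $A$ and $h$ be as in Theorem 3.1. Suppose that $A$ is monotone on $C$, $S$ is $h$-relatively nonexpansive, and $\Omega\ne\emptyset$. Let $\zeta,\beta\in(0,1)$, and let $\{\vartheta_n\}\subset[0,1]$ satisfy $\vartheta_n\to0$ and $\sum\vartheta_n=\infty$. Then the sequence $\{x_n\}$ in (1.2) converges strongly to $x^*=P_\Omega\nabla h(u)$.*

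*Proof.* Write $D=D_h$. The set $F(S)=\bigcap_x\{\tau:D(\tau,Sx)\le D(\tau,x)\}$ is closed and convex, and so is $VI(C,A)$ by Minty's lemma. Thus $x^*$ is well defined.

If $\nabla h(w)=t\nabla h(w_1)+(1-t)\nabla h(w_2)$, direct expansion gives
$$D(x^*,w)=t[D(x^*,w_1)-D(w,w_1)]+(1-t)[D(x^*,w_2)-D(w,w_2)].$$
Apply this to $z_n$ and $x_{n+1}$, and use Lemma 2.3. With $a_n=D(x^*,x_n)$, $t_n=(1-\beta)\vartheta_n$, and $b_n=D(x^*,u)-D(z_n,u)$, we get
$$a_{n+1}\le(1-t_n)a_n+t_nb_n-\sigma_n,\tag{3.8}$$
where
$$\begin{aligned}\sigma_n={}&(1-\beta)(1-\vartheta_n)\big[(1-\zeta)(D(y_n,x_n)+D(\rho_n,y_n))+D(z_n,\rho_n)\big]\\&+\beta D(x_{n+1},x_n)+(1-\beta)D(x_{n+1},Sz_n).\end{aligned}$$
Since $b_n\le D(x^*,u)$, the sequences $\{a_n\}$ and $\{x_n\}$ are bounded.

Consider a subsequence along which $\sigma_n\to0$. Along it, the distances between $x_n,y_n,\rho_n,z_n$, and $Sz_n$ tend to zero. For $v\in C$, monotonicity and (2.1) give
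$$\zeta\langle v-y_n,Av\rangle\ge\langle v-y_n,\nabla h(x_n)-\nabla h(y_n)+\zeta(Ay_n-Ax_n)\rangle\to0.$$
By Minty's lemma and Definition 2.2, all weak cluster points of $z_n$ along this subsequence lie in $\Omega$. Since $x^*$ minimizes the weakly lower semicontinuous function $D(\cdot,u)$ on $\Omega$, we have $\limsup b_n\le0$ along the subsequence.

Consequently, for each $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, either $b_n\le\varepsilon$ or $\sigma_n\ge\eta$. In the second case, $t_nb_n-\sigma_n\le0$ for large $n$. So (3.8) gives $a_{n+1}\le(1-t_n)a_n+t_n\varepsilon$ eventually, and $\limsup a_n\le\varepsilon$. Hence $\|x_n-x^*\|^p\le a_n\to0$. □

**Remark 3.1.** Maps $S$ that are relatively nonexpansive for $\phi_p$, as in [5], can also be treated. Let $H_x=\{z:\phi_p(z,Sx)\le\phi_p(z,x)\}$ and $\tilde Sx=P_{H_x}\nabla h(x)$. The set $H_x$ is closed, convex, and contains $F(S)$, and $F(\tilde S)=F(S)$. If $\{x_n\}$ is bounded and $x_n-\tilde Sx_n\to0$, then $\phi_p(\tilde Sx_n,Sx_n)\le\phi_p(\tilde Sx_n,x_n)\to0$, so $x_n-Sx_n\to0$. Thus $\tilde S$ is $h$-relatively nonexpansive and can replace $S$ in (1.2).

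## 4. Counterexamples

We now show that neither hypothesis $s>p-1$ nor $p<4$ can be relaxed. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, regarded as a real Euclidean space. Spaces of $\mathbb K$-valued functions are regarded as real spaces, with pairing $\operatorname{Re}\int\bar uv$.

The first lemma finds a slice on which a given convex function is almost affine.

**Lemma 4.1.** *Let $f:\mathbb K^n\to\mathbb R$ be convex and differentiable, with oscillation at most $1$ on $\{\max_j|w_j|\le1\}$. There are $k>n/2$ and $w_1,\dots,w_{k-1}$ of modulus one such that $g(w)=f(w_1,\dots,w_{k-1},w,0,\dots,0)$ satisfies*
$$|\nabla g(w)-\nabla g(w')|\le112/n\quad\text{for }|w|,|w'|\le1/2.$$

*Proof.* Let the $w_j$ be independent and uniform on the unit sphere of $\mathbb K$. The numbers $\mathbb Ef(w_1,\dots,w_k,0,\dots,0)$ are nondecreasing in $k$, with total increase at most $1$. Hence some increment with $k>n/2$ is at most $2/n$. For some values of $w_1,\dots,w_{k-1}$, the nonnegative convex function
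$$\tilde g(w)=g(w)-g(0)-\langle w,\nabla g(0)\rangle$$
then has mean at most $2/n$ on the unit sphere.

It follows that $\tilde g\le14/n$ for $|w|\le3/4$. For $\mathbb K=\mathbb R$, this is immediate. For $\mathbb K=\mathbb C$, the function $\tilde g$ is subharmonic, and the Poisson kernel is at most $7$ there. Convexity now gives $|\nabla\tilde g|\le56/n$ for $|w|\le1/2$. □

Next we construct operators that are large on every such slice. Let $I_j=((j-1)/n,j/n)$. For $n/2<k\le n$, $|w_1|=\dots=|w_{k-1}|=1$, and $|w|\le1/2$, put
$$z_w=\sum_{j<k}w_j1_{I_j}+w1_{I_k},\qquad a(w)=n\int_{I_k}A_0z_w,$$
where $A_0$ is an operator from a space $L_p([0,1];\mathbb K)$ to its dual.

**Definition 4.1.** The operator $A_0$ is *steep* if it is monotone, $A_00=0$, and there are numbers $\kappa_n\to\infty$ such that, for all the choices above,
$$a(0)=0,\qquad\langle w,a(w)\rangle>0\ \text{ for }w\ne0,\qquad|a(w)|\ge\kappa_n\ \text{ for }|w|=1/2.$$

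We use the Hilbert transform on $[0,1]$,
$$Hf(t)=\frac1\pi\,\mathrm{p.v.}\int_0^1\frac{f(\tau)}{t-\tau}\,d\tau.$$
It is a contraction on $L_2$, and by the theorem of M. Riesz it is bounded on $L_q$ for $1<q<\infty$. The formula $H1_{(a,b)}(t)=\frac1\pi\log\left|\frac{t-a}{t-b}\right|$ gives
$$H1_{(0,(k-1)/n)}\ge\frac{\log k}\pi\ \text{ on }I_k,\qquad\int_{I_k}H1_{I_k}=0,\qquad H1_{I_k}\ge0\ \text{ on the right half of }I_k.\tag{4.1}$$

**Lemma 4.2.** *For $2<p\le4$, there is a steep operator of class $C^{p-1}$ on $L_p([0,1];\mathbb R)$.*

*Proof.* In this proof, $\alpha=p-2$, so that $r\alpha=p$, and $c$ denotes constants depending only on $p$. For $K,T\ge1$ and $0<\varepsilon\le1$, set
$$\psi(t)=\frac{t^2}{1+t^2},\qquad f(t)=KT\tanh\frac tT,\qquad g=g(z)=\varepsilon H\psi(z),\qquad Bz=\psi(g)f(z).$$
Scalar functions act pointwise. By dominated convergence, $B$ has the Gâteaux derivative
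$$B'(z)[u,v]=\int\psi(g)f'(z)\,uv+\varepsilon\int\psi'(g)f(z)\,v\,H(\psi'(z)u).\tag{4.2}$$
The coefficient $\psi(g)f'(z)$ is nonnegative, and its $L_r$ norm is at most $K\|g\|_r\le cK\varepsilon$. The second term has modulus at most $c\varepsilon KT\|u\|_2\|v\|_2$. Thus
$$\|B'(z)\|\le c\varepsilon KT,\qquad B'(z)[u,u]\ge-c\varepsilon KT\|u\|_2^2.\tag{4.3}$$

**Step 1.** We estimate the smoothness of $B'$.

Let $\Delta^1_ym(z)=m(z+y)-m(z)$. Put $\Delta_y=\Delta_y^1$ if $\alpha\le1$, and $\Delta_y=\Delta_y^2$ otherwise. For a map $m:L_p\to L_{2r}$, let $[m]$ be the least constant such that
$$\|\Delta^1_ym(z)\|_{2r}\le[m]\,\|y\|_p^{\alpha/2},\qquad\|\Delta_ym(z)\|_r\le[m]\,\|y\|_p^\alpha$$
for all $z,y$. For $\varphi\in\{\psi,\psi',\tanh,\tanh'\}$, we have
$$[z\mapsto\varphi(z/T)]\le cT^{-\alpha/2},\qquad[Hm]\le c[m],\qquad[\varphi(m)]\le c([m]+[m]^2).\tag{4.4}$$
The first bound follows from the scalar estimates $|\Delta^1_t\varphi|\le c|t|^{\alpha/2}$ and $|\Delta_t\varphi|\le c|t|^\alpha$. The second follows from Riesz's theorem. The third follows from the Lipschitz continuity of $\varphi$ and the pointwise estimate
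$$|\Delta_y^2\varphi(m)|\le c\big(|\Delta_y^2m|+|\Delta_y^1m|^2+|\Delta_{-y}^1m|^2\big).$$

Suppose that $|m_i(z)|\le M_i$ pointwise for all $z$, for $i=1,2$. Put $Q=M_1[m_2]+[m_1]M_2+[m_1][m_2]$. Let $U$ be $I$ or $H$, and consider the form
$$b(z)[u,v]=\int m_1(z)\,v\,U(m_2(z)u).$$
The discrete product rule expands $\Delta_yb$ into forms of the same type, with coefficient pairs
$$(\Delta_ym_1,m_2),\qquad(m_1,\Delta_ym_2),\qquad(\Delta^1_{\pm y}m_1,\Delta^1_{\pm y}m_2).$$
Only the plus sign occurs if $\alpha\le1$. Since $\frac1r+\frac1p=\frac{p-1}p$ and $\frac1{2r}+\frac1p=\frac12$, these forms are estimated by the boundedness of $U$ on $L_p$, $L_{p/(p-1)}$, and $L_2$, respectively. The result is
$$\|\Delta_yb(z)\|\le cQ\|y\|_p^\alpha.\tag{4.5}$$
The product rule also gives $[m_1m_2]\le cQ$.

By (4.4), $[\psi(g)]+[\psi'(g)]\le c\varepsilon$ and $[f'(z)]\le cKT^{-\alpha/2}$. Also $[\psi'(z)]\le c$ and $[\psi'(g)f(z)]\le cKT$. Applying (4.5) to both terms of (4.2), we find
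$$\|\Delta_yB'(z)\|\le cK(T^{-\alpha/2}+\varepsilon T)\|y\|_p^\alpha.\tag{4.6}$$
By (4.3), (4.6), and Lemma 2.4 when $\alpha>1$, the operator $B$ is of class $C^{p-1}$. All its bounds in Definition 2.3 are at most $cK(T^{-\alpha/2}+\varepsilon T)$.

**Step 2.** We sum these operators.

For $j\ge1$, take $K=j$. Choose $T_j$ large and then $\varepsilon_j$ small, so that the last bound and the constants in (4.3) are at most $2^{-j}$. Call the resulting operator $B_j$, and set
$$A_0z=z+\sum_{j\ge1}B_jz.$$
Since $B_j0=0$, the series defines an operator of class $C^{p-1}$ with $A_00=0$. It is monotone by (4.3).

Every $B_jz$ is pointwise a nonnegative multiple of $z$. Hence $a(0)=0$ and $wa(w)\ge w^2$. By (4.1), $H\psi(z_w)\ge(2\pi)^{-1}\log(n/2)$ on the right half of $I_k$. If $\varepsilon_j\log(n/2)\ge2\pi$ and $|w|=1/2$, then $|B_jz_w|\ge\frac j2\tanh\frac12\ge j/6$ on that half. So $|a(w)|\ge j/12$. As $j$ is arbitrary, $A_0$ is steep. □

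**Lemma 4.3.** *On $L_4([0,1];\mathbb C)$, the operator*
$$A_0z=\frac{z\,\big(2|z|^2+iH(|z|^2)\big)}{\sqrt{1+\|z\|_4^4}}$$
*is steep and of class $C^\infty$.*

*Proof.* The numerator is a continuous cubic polynomial with values in $L_{4/3}$, and $N=1+\|z\|_4^4$ is a quartic polynomial. The product rule gives $\|A_0^{(j)}(z)\|\le c_j(1+\|z\|_4)^{1-j}$. So $A_0$ is of class $C^\infty$.

Put $q=|z|^2$ and $\bar zu=\xi+i\eta$, and let $(\cdot,\cdot)$ be the inner product of real $L_2$. Then $q'[u]=2\xi$, $N'[u]=4(q,\xi)$, and $\|q\|_2^2\le N$. Therefore
$$\begin{aligned}\sqrt N\,A_0'(z)[u,u]&=6\|\xi\|_2^2+2\|\eta\|_2^2+2(\eta,H\xi)-\frac2N(q,\xi)\big[2(q,\xi)+(\eta,Hq)\big]\\&\ge2\|\xi\|_2^2+2\|\eta\|_2^2-4\|\xi\|_2\|\eta\|_2\ge0.\end{aligned}$$
Thus $A_0$ is monotone. At $z_w$ we have $N\le2$, and (4.1) gives
$$a(w)=N^{-1/2}(2|w|^2+i\omega)w,\qquad\text{where }\omega=n\int_{I_k}H1_{(0,(k-1)/n)}\ge\frac{\log(n/2)}\pi.$$
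The remaining conditions of Definition 4.1 follow. □

The *rim* of a segment or disc means its relative boundary.

**Theorem 4.1.** *Let $E=L_p(\mu)$ be infinite-dimensional, and consider the two cases*

(A) $p>2$ *and* $s=\min\{p,4\}-1$;

(B) $p\ge4$ *and* $s=\infty$.

*In each case, there is a monotone operator $A:E\to E^*$ of class $C^s$ that satisfies (1.3) for no kernel. Moreover, for every kernel $h$ and every $\zeta>0$, there is a set $C$ in the unit ball such that $VI(C,A)$ consists of the center $\tau$ of $C$, and the following statements hold for (1.2).*

(i) *In case* (A), *$C$ is a segment. If $S=I$ and $u=x_1$ is an endpoint, then $x_n=x_1$ for all $n$, whatever $\beta,\vartheta_n\in[0,1]$ are.*

(ii) *In case* (B), *$C$ is an affine image of a disc. If $S=I$ and $u=x_1$ lies on the rim, then $\inf_n\|x_n-\tau\|>0$ whenever $\beta$ and $\sup_n\vartheta_n$ are sufficiently small. This includes $\beta=\vartheta_n=0$.*

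(iii) *In case* (B), *there are also $u$, $x_1\ne\tau$, and an $h$-relatively nonexpansive $S$ fixing $\tau$ such that $x_n=x_1$ for all $n$, whatever $\beta,\vartheta_n\in[0,1]$ are.*

*Proof.* The proof has three steps.

**Step 1.** We define $A$.

Let $A_0$ be the steep operator on $X=L_{\min\{p,4\}}([0,1];\mathbb K)$ given by Lemma 4.2 in case (A) and by Lemma 4.3 in case (B). Choose $n_m$ with $\kappa_{n_m}\ge4^m$. The space $E$ contains infinitely many disjointly supported unit vectors, whose closed span is a $1$-complemented copy of $\ell_p$. Assign distinct vectors to the real coordinates of the spaces $\mathbb K^{n_m}$, and scale them by $n_m^{-1/p}$. This gives real-linear maps $J_m:\mathbb K^{n_m}\to E$ and $Q_m:E\to X$ such that
$$\|J_m\mathbf w\|\le\max_j|w_j|,\qquad\|Q_m\|\le2,\qquad Q_mJ_m\mathbf w=\sum_jw_j1_{I_j},\qquad Q_lJ_m=0\ \ (l\ne m).$$
Here the intervals $I_j$ correspond to $n=n_m$. Define
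$$Ax=\sum_{m\ge1}2^{-m}Q_m^*A_0(mQ_mx).$$
This operator is monotone. It is of class $C^s$, since $A_00=0$ and $\sum2^{-m}m^t<\infty$ for every $t$.

**Step 2.** Given $h$ and $\zeta$, we choose $C$.

Take $m$ so large that $\zeta2^m/m>112$ and $h$ has oscillation at most $1$ on the ball of radius $1/m$. Apply Lemma 4.1 to $\mathbf w\mapsto h(J_m\mathbf w/m)$. With the resulting $k,w_1,\dots,w_{k-1}$, write
$$x(w)=m^{-1}J_m(w_1,\dots,w_{k-1},w,0,\dots,0)=\tau+Jw,\qquad C=\{x(w):|w|\le1/2\},$$
where $J:\mathbb K\to E$ is linear. Let $R$ be the rim of $C$. We have
$$J^*\nabla h(x(w))=\nabla g(w),\qquad J^*Ax(w)=\frac{a(w)}{2^mm\,n_m}.$$
By Definition 4.1, $\tau$ solves (1.1), and every other point of $C$ violates (1.1) with $y=\tau$. Furthermore,
$$\zeta|J^*Ax'|>\frac{112}{n_m}\ge|J^*(\nabla h(x)-\nabla h(y))|,\quad\forall\,x'\in R,\ x,y\in C.\tag{4.7}$$
If $y=P_C\xi$ does not lie on $R$, then (2.1) gives $J^*(\xi-\nabla h(y))=0$. By (4.7), compactness, and continuity, $R$ therefore has an open neighborhood $U$ in $E$, at positive distance from $\tau$, such that
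$$P_C(\nabla h(x)-\zeta Ax')\in R,\quad\forall\,x,x'\in U.\tag{4.8}$$

**Step 3.** We follow the iterates.

For (i), (4.7) shows that $y_1$ is the endpoint reached by moving against $J^*Ax_1$. Since $wa(w)>0$, this is the endpoint opposite to $x_1$. In the same way, $\rho_1$ is opposite to $y_1$. Hence $\rho_1=x_1=u$, and so $z_1=x_2=x_1$. The same step repeats forever.

For (ii), let $d$ be the diameter of $Z=\operatorname{conv}\nabla h(R)$. Suppose that $x_n\in U$ and $\nabla h(x_n)\in Z$. Then $y_n,\rho_n\in R$ by (4.8). Consequently $\nabla h(x_{n+1})\in Z$ and
$$\|\nabla h(x_{n+1})-\nabla h(\rho_n)\|\le(\beta+\vartheta_n)d.$$
The open set $\nabla h(U)$ contains the compact set $\nabla h(R)$. Thus $x_{n+1}\in U$ if $\beta+\sup_n\vartheta_n$ is small enough, and (ii) follows by induction.

For (iii), let $x_1$ minimize $D_h(\tau,\cdot)$ on $R$. By (4.8), $\rho_1\in R$, so
$$D_h(\tau,x_1)\le D_h(\tau,\rho_1).\tag{4.9}$$
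The point $\rho_1$ does not depend on $u$, so we may take $u=\rho_1$. If $\rho_1=x_1$, let $S=I$. Otherwise, put $S\rho_1=x_1$ and $Sz=\tau$ for $z\ne\rho_1$. In the latter case, $F(S)=\{\tau\}$, and $v_n-Sv_n\to0$ forces $v_n\to\tau$. So $S$ is $h$-relatively nonexpansive by (4.9). In either case, $z_1=\rho_1$ and $x_2=x_1$, and the step repeats.

Finally, suppose that (1.3) holds for a kernel $h$. Take $\zeta=1/2$, and choose $C$ as above and $x_1$ as in (iii). Inequality (4.9) holds in both cases (A) and (B). Lemma 2.3 then forces $y_1=x_1$. By (2.1), $x_1\in VI(C,A)$, which contradicts $x_1\ne\tau$. □

**Corollary 4.1.** *Let $E=L_p(\mu)$ be infinite-dimensional, $2<p<\infty$, and $1\le s\le\infty$. The following are equivalent.*

(a) *$p<4$ and $s>p-1$.*

(b) *Every monotone operator $A:E\to E^*$ of class $C^s$ satisfies (1.3) for some kernel.*

(c) *For every such operator, there are a kernel $h$, a step $\zeta>0$, and parameters $\beta,\vartheta_n\in[0,1]$ such that (1.2) converges strongly to a point of $\Omega$ for all $u,x_1$, all closed convex $C$, and all $h$-relatively nonexpansive $S$ with $\Omega\ne\emptyset$.*

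*Proof.* Theorems 3.1 and 3.2 show that (a) implies (b) and (c). If (a) fails, then either $p<4$ and $s\le p-1$, or $p\ge4$. Since the classes $C^s$ decrease, Theorem 4.1 gives a monotone operator of class $C^s$ that violates both (b) and (c). □

## 5. Conclusion

In an infinite-dimensional $L_p$ space with $p>2$, the convergence theorem of [5] can be restored for all monotone operators of class $C^s$, by fitting the kernel to the operator, exactly when $p<4$ and $s>p-1$. The kernel in Theorem 3.1 is defined by a variational formula, and we make no claim about the cost of evaluating it. The counterexamples concern a kernel and a constant step chosen before the feasible set. They do not rule out variable steps or line searches.
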